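\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Metric Labeling on Graphs of Bounded Clique-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Metric labeling \cite{KT02} with $k$ labels has an $O(\log k)$-approximation \cite{KT02,FRT04}, and no constant factor approximation unless P\,=\,NP \cite{CN07}. Two very different kinds of graphs are easier, whatever the metric. On trees the problem can be solved exactly. On complete graphs Felzenszwalb \cite{F18} obtained a factor of 2 by replacing the graph with stars, in the spirit of \cite{G93}. We ask whether these two facts have a common generalization, and how far it extends.

We give a deterministic polynomial time $(3+\epsilon)$-approximation on every class of graphs of \emph{bounded clique-width}. The ratio depends neither on the clique-width nor on the metric, and 3 is optimal under the Exponential Time Hypothesis (ETH). To our knowledge no constant ratio was known even for cographs, which have clique-width 2. The main step replaces the input by a single graph of bounded treewidth, with extra vertices in the role of star centers, that preserves the cost of every labeling in every metric within a factor of $3+\epsilon$.

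We then determine the best ratio on every class closed under vertex-minors. Under ETH it is always $1$, $2$, $3$ or $\infty$, and it is finite exactly when the clique-width is bounded. Finally we show that in quasi-polynomial time the finite ratios drop to $1+\epsilon$.

Replacing a graph by simpler graphs that dominate it is a familiar idea. R\"acke \cite{R08} does this for any graph using trees, with a logarithmic loss. Extra vertices are used for vertex sparsifiers in \cite{C12}, and approximation by bounded treewidth is used for maximization problems in \cite{RWZ19}. The closest recent result is an approximation scheme of DeHaan and Lee \cite{DL26} for Boolean Max-2-CSP on graphs of bounded rank-width. Our problem is a minimization with an unbounded number of labels, and we cannot give up even a small fraction of the edges.

\section{Metric Labeling and Biclique Models}

Let $G$ be a graph on a set $V$ of $n$ vertices, with edge weights $w_{ab}>0$. Unweighted graphs have all weights equal to 1. We are given a metric $d$ on a set $L$ of $k$ labels and costs $m_a : L \to \mathbb{R}_{\ge 0}$ for $a \in V$. For $x \in L^V$ let
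\begin{equation}
  m(x) = \sum_{a \in V} m_a(x_a), \qquad
  D_G(x) = \sum_{\{a,b\} \in E(G)} w_{ab}\, d(x_a,x_b), \qquad
  c(x) = m(x) + D_G(x).
\end{equation}
We write $x^*$ for a minimizer of $c$. Components can be labeled separately, so we assume $G$ is connected and $n \ge 2$. Throughout, $0<\epsilon\le 1$.

We describe $G$ as a sum of complete bipartite graphs, much as in the twin-models of \cite{BNOST24}. Let $F$ be a rooted forest with leaf set $V$, and let $V_u$ be the set of leaves in the subtree of a node $u$. A \emph{link} $e=uv$ has a weight $\lambda_e>0$ and two \emph{ends}, placed at nodes $u$ and $v$ that may be equal. It contributes $\lambda_e$ to the pair $\{a,b\}$ for each $(a,b) \in V_u \times V_v$ with $a \neq b$. The forest and a collection of links form a \emph{biclique model} of $G$ if the contributions add up to $w_{ab}$ on edges and to zero on non-edges. In that case,
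\begin{equation}
  D_G(x) = \sum_{e=uv} \lambda_e \sum_{a \in V_u} \sum_{b \in V_v} d(x_a,x_b).
  \label{eqn:model}
\end{equation}
The \emph{width} of the model is the treewidth of the graph $M$ formed by the forest edges and the links. We assume a tree decomposition of $M$ comes with the model.

A weighted graph of treewidth $\tau$ has a model of width $\tau$ with no forest edges. A complete graph has a model of width 1, with one link of weight $1/2$ from a root to itself. If $w_{ab}$ is any function of the lowest common ancestor of $a$ and $b$ in a binary tree, linking siblings gives width 2.

A \emph{$q$-expression} builds a graph with vertex colors in $\{1,\ldots,q\}$ using four operations: create a vertex, take a disjoint union, change one color to another, and add all edges between two different colors. The \emph{clique-width} of an unweighted graph is the least $q$ for which it has a $q$-expression. A class has bounded clique-width if and only if it has bounded rank-width, and for such a class an expression with a bounded number of colors can be found in polynomial time \cite{OS06}.

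\begin{lemma}
  \label{lem:model}
  A $q$-expression for $G$ gives a biclique model of width less than $3q$ with $O(qn)$ nodes.
\end{lemma}

\begin{proof}
Let $T$ be the binary tree of union operations, with leaf set $V$. Partition the vertices below a node $t$ of $T$ into \emph{classes} by their colors just after operation $t$. A leaf has one class. Vertices that share a color continue to do so. Hence each class lies in a class of the parent of $t$, which defines $F$, and vertices in one class have the same neighbors among the vertices not below $t$.

It follows that between two classes of sibling nodes either all edges are present or none are. In the first case we add a link of weight 1. This covers each edge of $G$ once. A tree decomposition of $M$ has one bag for each internal node of $T$, containing its classes and those of its two children.
\end{proof}

\section{Metric Labeling on Graphs of Bounded Clique-Width}
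\label{sec:main}

Suppose $G$ has a biclique model of width at most $\tau \ge 1$. We would like to replace each link by a star, but a vertex can lie below many links and the union of the stars can have large treewidth. We make nearby links share a center, and we let a vertex reach distant centers through nearer ones.

Let $\gamma=\epsilon/24$ and let $J$ be the least integer with $(1+\gamma^2)^{J-1} \ge \gamma^{-4}$. We build a weighted graph $H$ in three steps.

\paragraph{Regions.}
For a link $e=uv$, the \emph{mass} of its end at $u$ is $\lambda_e|V_v|$. Let $\Delta_u$ be the total mass of the ends at $u$, and let $W_u$ be the sum of $\Delta$ over $u$ and its ancestors. Delete the nodes with $W_u=0$. They carry no links and none of them is a leaf.

We partition $F$ into subtrees called \emph{regions}, working downward. Each root is the \emph{top} of a new region. Suppose the parent of $u$ is in a region with top $t$. Then $u$ joins that region if $W_u \le (1+\gamma^2)W_t$, and is the top of a new region otherwise. Let $R(u)$ be the region of $u$ and $t(u)$ be its top.

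\paragraph{Centers.}
Form a simple graph $M'$ from $M$ by contracting each region to a vertex, and then attaching each $a \in V$ as a new pendant child of $R(a)$. The forest edges give a rooted forest $F'$ on the same vertices. Since $M'$ has treewidth at most $\tau$, we can orient its edges so that all out-degrees are at most $\tau$.

For each link $e$ call one end the \emph{head} and the other the \emph{tail}, so that the region of the head either equals the region of the tail or is an out-neighbor of it. The \emph{center} $z(e)$ is the region of the head.

\paragraph{Edges.}
The vertices of $H$ are those of $M'$, namely $V$ and the regions. Consider an end of a link $e$ at a node $u$, and a vertex $a \in V_u$. Let $R_1,\ldots,R_l$ be the regions along the path in $F$ from the root to $a$, and let $u \in R_i$. We connect $a$ to $z(e)$ by the walk
\begin{equation}
  a,\; R_l,\; R_{l-1},\; \ldots,\; R_{i+J},\; z(e).
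  \label{eqn:walk}
\end{equation}
The intermediate vertices are called \emph{relays}. There are none when $i+J>l$. We add the mass of the end to the weight of each step of the walk, ignoring loops. Doing this for all ends and all vertices below them defines $H$.

\medskip

The algorithm gives the regions zero cost for every label, computes an optimal labeling $\hat{y}$ of $H$ by dynamic programming, and returns its restriction $\hat{x}$ to $V$. Note that $H$ does not depend on $L$, $d$ or $m$.

\begin{theorem}
  \label{thm:H}
  The graph $H$ has treewidth $O(\tau^2\epsilon^{-2}\log(2/\epsilon))$. For every metric and every $x \in L^V$,
  $$D_G(x) \le \min_y D_H(y) \le (3+\epsilon) D_G(x),$$
  where $y$ ranges over the labelings of $H$ that extend $x$.
\end{theorem}

\begin{proof}
\emph{Treewidth.} For a vertex $Y$ of $M'$ let $\Gamma(Y)$ consist of $Y$, its ancestors at most $J$ steps above it in $F'$, and the out-neighbors of all of these. Then $|\Gamma(Y)| \le (J+1)(\tau+1)$, and each step of (\ref{eqn:walk}) goes from some $Y$ to a member of $\Gamma(Y)$.

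Take a tree decomposition of $M'$ of width at most $\tau$ and replace each bag by the union of $\Gamma(Y)$ over its members $Y$. The new bags cover the edges of $H$. For any $Z$, the set $\{Y : Z \in \Gamma(Y)\}$ consists of $Z$, its in-neighbors, and the descendants of these within $J$ steps. This set is connected in $M'$, so the new bags containing $Z$ form a subtree. We obtain a tree decomposition of $H$ with bags of size at most $(J+1)(\tau+1)^2$.

\medskip

\emph{Lower bound.} Measure a step from $Y$ to $Z$ by $d(y_Y,y_Z)$. For a link $e=uv$ and $(a,b) \in V_u \times V_v$, the walks from $a$ and from $b$ meet at $z(e)$. Let $\ell_e(a,b)$ be their total length. By the definition of mass,
\begin{equation}
  D_H(y) = \sum_{e=uv} \lambda_e \sum_{a \in V_u} \sum_{b \in V_v} \ell_e(a,b).
  \label{eqn:DH}
\end{equation}
Since $\ell_e(a,b) \ge d(x_a,x_b)$, comparing with (\ref{eqn:model}) gives $D_H(y) \ge D_G(x)$.

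\medskip

\emph{Upper bound.} Each region will copy the label of a random vertex, with a bias toward vertices that are linked to its recent ancestors. Define a measure $\alpha_u$ on $V$ as follows. Each end at $u$, of a link $e=uv$, puts weight $\lambda_e$ on every vertex of $V_v$. Define $\beta_u$ in the same way using only the heads at $u$. The total weight of $\alpha_u$ is $\Delta_u$. Let $P_u \le \Delta_u$ be the total weight of $\beta_u$.

Write $p$ for the parent of $u$, with $W_p=0$ when $u$ is a root. We define probability distributions on $V$ from the top down,
\begin{equation}
  \nu_u = \frac{\gamma W_p\, \nu_p + \beta_u + 2\gamma\alpha_u}{\gamma W_p + P_u + 2\gamma\Delta_u}.
  \label{eqn:nu}
\end{equation}
For each region $R$ with top $t$, draw $b$ from $\nu_t$ and let $y_R=x_b$. It suffices to bound the expectation of $D_H(y)$.

Fix $a \in V$. In what follows $u$ ranges over the path in $F$ from the root to the leaf $a$. Let $R_1,\ldots,R_l$ be the regions on this path and $t_1,\ldots,t_l$ be their tops. Let
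$$g_u = \sum_{b \in V} \nu_u(b)\, d(x_a,x_b), \qquad
  C_a = \sum_u \sum_{b \in V} \bigl(\beta_u(b) + 2\gamma\alpha_u(b)\bigr)\, d(x_a,x_b).$$
The expectation of $d(x_a,y_{R(u)})$ is $g_{t(u)}$. A link has one head and two ends, so (\ref{eqn:model}) gives
\begin{equation}
  \sum_{a \in V} C_a = (1+4\gamma) D_G(x).
  \label{eqn:sumC}
\end{equation}

The denominator in (\ref{eqn:nu}) equals $\gamma W_u + P_u + \gamma\Delta_u$. Hence
$$\gamma W_u g_u - \gamma W_p g_p + (P_u+\gamma\Delta_u)g_u
  = \sum_{b \in V} \bigl(\beta_u(b) + 2\gamma\alpha_u(b)\bigr)\, d(x_a,x_b).$$
When we sum along the path the first two terms telescope, leaving
\begin{equation}
  \gamma W_a g_a + \sum_u P_u g_u + \gamma \sum_u \Delta_u g_u = C_a.
  \label{eqn:telescope}
\end{equation}

Next we show that $g$ cannot fall quickly. Suppose the parent $p$ of $u$ lies in a region with top $t$. Using (\ref{eqn:nu}) with $P_u+2\gamma\Delta_u \le 2\Delta_u$ and $W_p \ge W_t$,
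\begin{equation}
  g_u \ge \frac{g_p}{1+2\Delta_u/(\gamma W_t)}.
  \label{eqn:step}
\end{equation}
Along the path, the values $\Delta_u$ in this region below $t$ sum to at most $\gamma^2W_t$. Applying (\ref{eqn:step}) repeatedly, we find that for every $u$,
\begin{equation}
  g_u \ge \exp(-2\gamma)\, g_{t(u)} \ge (1-2\gamma)\, g_{t(u)}.
  \label{eqn:region}
\end{equation}
Together with (\ref{eqn:telescope}) this gives the estimate that will pay for the centers,
\begin{equation}
  \sum_u P_u\, g_{t(u)} \le \frac{C_a}{1-2\gamma}.
  \label{eqn:centers}
\end{equation}

A cruder estimate will pay for the relays,
\begin{equation}
  \sum_{i=1}^{l} W_{t_i} g_{t_i} \le 2\gamma^{-3} C_a.
  \label{eqn:relays}
\end{equation}
To prove it let $i<l$ and $t=t_i$, and consider the nodes $u$ on the path whose parent is in $R_i$. The function $\Delta \mapsto \Delta/(1+2\Delta/(\gamma W_t))$ is increasing, so (\ref{eqn:step}) and (\ref{eqn:region}) give
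$$\Delta_u g_u \ge \min(\Delta_u,\gamma^2W_t)\, \frac{1-2\gamma}{1+2\gamma}\, g_t
  \ge \frac{1}{2}\min(\Delta_u,\gamma^2W_t)\, g_t.$$
The values $\Delta_u$ of these nodes sum to $W_{t_{i+1}}-W_t > \gamma^2W_t$. These nodes therefore contribute at least $\gamma^3W_tg_t/2$ to the third term of (\ref{eqn:telescope}), and different values of $i$ use disjoint sets of nodes. For $i=l$, (\ref{eqn:region}) shows that the first term of (\ref{eqn:telescope}) is at least $\gamma^3W_{t_l}g_{t_l}/2$. This proves (\ref{eqn:relays}).

Now bound each step of (\ref{eqn:walk}) by a detour through $x_a$. The length of the walk is at most
\begin{equation}
  d(x_a,y_{z(e)}) + 2\sum_{j=i+J}^{l} d(x_a,y_{R_j}).
  \label{eqn:length}
\end{equation}
We substitute this into (\ref{eqn:DH}) and treat the two terms separately. If $a$ is below the head of $e$ and $b$ is below the tail,
$$d(x_a,y_{z(e)}) + d(x_b,y_{z(e)}) \le d(x_a,x_b) + 2d(x_a,y_{z(e)}).$$
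The heads at $u$ have total mass $P_u$ and their links have center $R(u)$. By (\ref{eqn:model}) and (\ref{eqn:centers}), the expected contribution of the first terms is at most $D_G(x) + \frac{2}{1-2\gamma}\sum_a C_a$.

For fixed $a$, the region $R_j$ is a relay only if $j>J$, and only for ends at nodes of the path that lie in $R_1,\ldots,R_{j-J}$. The total mass of these ends is at most
$$W_{t_{j-J+1}} \le (1+\gamma^2)^{1-J}\, W_{t_j} \le \gamma^4 W_{t_j}.$$
By (\ref{eqn:relays}), the expected contribution of the second terms in (\ref{eqn:length}) is at most $4\gamma\sum_a C_a$. Using (\ref{eqn:sumC}) and $\gamma \le 1/24$ we conclude
$$\mathbb{E}\,D_H(y) \le \left(1+(1+4\gamma)\Bigl(\frac{2}{1-2\gamma}+4\gamma\Bigr)\right) D_G(x)
  \le (3+24\gamma) D_G(x).$$
\end{proof}

\begin{theorem}
  \label{thm:main}
  The labeling $\hat{x}$ satisfies
  $$c(\hat{x}) \le m(x^*) + (3+\epsilon)D_G(x^*) \le (3+\epsilon)c(x^*).$$
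\end{theorem}

\begin{proof}
Let $y^*$ be the best extension of $x^*$ to $H$. By Theorem~\ref{thm:H} and the optimality of $\hat{y}$,
$$c(\hat{x}) \le m(\hat{x}) + D_H(\hat{y}) \le m(x^*) + D_H(y^*) \le m(x^*) + (3+\epsilon)D_G(x^*).$$
\end{proof}

The random choices appear only in the analysis. The algorithm builds $H$ and its tree decomposition in polynomial time and then runs one dynamic program. Lemma~\ref{lem:model} gives the following bound.

\begin{remark}
  Given a $q$-expression, the algorithm takes $n\,k^{O(q^2\epsilon^{-2}\log(2/\epsilon))}$ time after polynomial time preprocessing of the graph. For fixed $\epsilon$ it is polynomial on every class of bounded clique-width, even if no expression is given.
\end{remark}

With two labels, Theorem~\ref{thm:H} is a statement about cuts. Sparsest cut with arbitrary demands has a polynomial time 2-approximation when the supply graph has bounded treewidth \cite{GTW13}. We can run that algorithm on $H$, with no demands at the regions, and restrict the cut to $V$.

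\begin{remark}
  Sparsest cut with arbitrary demands has a polynomial time $(6+2\epsilon)$-approximation on supply graphs of bounded clique-width.
\end{remark}

\section{Metric Labeling on Vertex-Minor-Closed Classes}

From here on the input graphs are unweighted. To \emph{locally complement} at a vertex is to complement the subgraph induced by its neighbors. A \emph{vertex-minor} is a graph obtained by local complementations and vertex deletions. A \emph{circle graph} is an intersection graph of chords of a circle. Complete graphs and complete bipartite graphs are circle graphs. We use two published results.

\begin{itemize}
\item For each circle graph, the graphs that do not have it as a vertex-minor have bounded rank-width, and hence bounded clique-width \cite{GKMW23}.
\item For each $q$ and $r$, the graphs of clique-width at most $q$ with no $K_{r,r}$ subgraph have bounded treewidth \cite{GW00}.
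\end{itemize}

We first show that when a complete bipartite graph is excluded, one star is enough. For $U \subseteq V$ let $G_U$ be the graph obtained from $G$ by deleting the edges inside $U$.

\begin{lemma}
  \label{lem:structure}
  For each $s \ge 2$ there are $r$ and $r'$ with the following property. If $G$ is connected and has no $K_{s,s}$ vertex-minor, we can find in polynomial time a set $U$ such that each vertex of $U$ is non-adjacent to fewer than $r$ other vertices of $U$, and $G_U$ has no $K_{r',r'}$ subgraph.
\end{lemma}

\begin{proof}
Call disjoint sets $A,B$ of size $s$ an \emph{obstruction} if $A$ is independent, $B$ is independent or a clique, and all edges between $A$ and $B$ are present. An obstruction induces $K_{s,s}$, possibly after locally complementing at a vertex of $A$. So no vertex-minor of $G$ has an obstruction. This has two consequences.

(i) \emph{No vertex outside a clique has both $s$ neighbors and $s$ non-neighbors in it.} Locally complementing at such a vertex would create an obstruction.

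(ii) \emph{Any two disjoint cliques $Q,Q'$ of size $2s$ have an edge between them.} Otherwise take a shortest path $p_0,\ldots,p_h$ from $Q$ to $Q'$, where $h \ge 2$. If $p_1$ has $s$ neighbors in $Q$, let $A$ be $s$ of them and drop $p_0$ from the path. If not, let $A$ be $s$ non-neighbors of $p_1$ in $Q$ and keep $p_0$. Choose $B \subseteq Q'$ in the same way at the other end, and delete everything except $A$, $B$ and the path.

The path is induced, its first vertex is adjacent to all of $A$, its last vertex is adjacent to all of $B$, and it has no other edges to $A \cup B$. While it has two or more vertices, locally complement at the last one and delete it. This preserves the description and switches $B$ between a clique and an independent set. When one vertex remains, locally complementing there makes $A,B$ an obstruction. This proves (ii).

Let $r$ be the Ramsey number for a clique of size $s$ or an independent set of size $s$. If $G$ has no clique of size $2s^2$ let $U=\emptyset$. Otherwise find such a clique $Q$ by exhaustive search, and let $U \supseteq Q$ be the set of vertices adjacent to all but at most $s-1$ vertices of $Q$. By (i), vertices outside $U$ have at most $s-1$ neighbors in $Q$. Any $s$ vertices of $U$ have $s$ common neighbors in $Q$, so they cannot be independent. Hence any $r$ vertices of $U$ contain a clique of size $s$.

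Suppose some $v \in U$ has $r$ non-neighbors in $U \setminus \{v\}$, or some $v \notin U$ has $r$ neighbors in $U$. Take a clique $A$ of size $s$ among them. Since $|Q| \ge (s+1)(s-1)+s$, there are $s$ vertices of $Q$ adjacent to all of $A$ that are neighbors of $v$ in the first case and non-neighbors in the second. Both cases contradict (i). Moreover $G-U$ has no clique of size $2s$. Such a clique would have at most $2s(s-1)$ neighbors in $Q$, and the remaining vertices of $Q$ would contradict (ii).

Whether or not $U$ is empty, $G-U$ has no clique of size $2s^2$. Let $r''$ be the Ramsey number for a clique of size $2s^2$ or an independent set of size $s$. Then $G-U$ has no $K_{r'',r''}$ subgraph, since its two sides would contain an obstruction. Let $r'=r+r''$. As $U$ is independent in $G_U$, a $K_{r',r'}$ in $G_U$ has one side disjoint from $U$. The other side then has fewer than $r$ vertices in $U$. This leaves a $K_{r'',r''}$ in $G-U$, a contradiction.
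\end{proof}

\begin{lemma}
  \label{lem:two}
  For fixed $s$ and $\epsilon$, metric labeling has a polynomial time $(2+\epsilon)$-approximation on graphs with no $K_{s,s}$ vertex-minor.
\end{lemma}

\begin{proof}
These graphs have bounded clique-width. Take $U$ from Lemma~\ref{lem:structure}. The clique-width of $G_U$ is at most twice that of $G$, as we can split each color according to membership in $U$. So $G_U$ has bounded treewidth. If $|U| < 2r+4r/\epsilon$ then $G$ also has bounded treewidth and we solve the problem exactly.

Otherwise form $H$ from $G_U$ by adding a vertex $z$ joined to each vertex of $U$ with weight $|U|$. This graph has bounded treewidth, and $D_H(y) \ge D_G(x)$ whenever $y$ extends $x$. Let $S$ be the sum of $d(x_a,x_b)$ over unordered pairs in $U$, and $S_E$ be the sum over adjacent pairs only. If $z$ copies the label of a uniformly random vertex of $U$, the expected cost of its edges is $2S$.

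A non-adjacent pair in $U$ has at least $|U|-2r$ common neighbors in $U$. Bound its distance by the average length of the paths through them. Each edge is used by fewer than $2r$ pairs, so
$$S \le \left(1+\frac{2r}{|U|-2r}\right) S_E \le (1+\epsilon/2)S_E.$$
Thus some extension has $D_H(y) \le (2+\epsilon)D_G(x)$, and we finish as in Theorem~\ref{thm:main}.
\end{proof}

The matching lower bounds are short reductions from known results. Dinur and Manurangsi \cite[Theorem 1]{DM18} consider constraint satisfaction problems with a binary constraint on every pair of variables. Their theorem implies that under ETH, for each fixed $\delta>0$, no polynomial time algorithm distinguishes satisfiable instances from those where every assignment satisfies less than a $\delta$ fraction of the constraints. Chuzhoy and Naor \cite{CN07} show that metric labeling has no constant factor approximation unless P\,=\,NP, using instances with polynomially bounded integer edge weights. The use of distances 1 and 3 below also comes from \cite{CN07}.

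\begin{lemma}
  \label{lem:hard}
  Under ETH, no polynomial time algorithm achieves a constant ratio below 2 on complete graphs, a constant ratio below 3 on complete bipartite graphs, or any constant ratio on circle graphs.
\end{lemma}

\begin{proof}
Take an instance from \cite{DM18} with $N$ variables. We can assume $N \ge 1/\delta$, since smaller instances can be solved by enumeration.

For $K_N$ use a label $(i,\sigma)$ for each variable $i$ and value $\sigma$. Vertex $i$ pays zero for its own labels and $3N^2$ for the others. Labels of different variables that satisfy their constraint are at distance 1, and all other distinct labels are at distance 2. The optimum is $\binom{N}{2}$ in the satisfiable case and at least $(2-\delta)\binom{N}{2}$ in the other.

For $K_{N,N}$ use a separate copy of the labels for each side. Each vertex again pays zero for its own labels and $3N^2$ for the others. Distinct labels on the same side are at distance 2. Labels $(i,\sigma)$ and $(j,\sigma')$ on opposite sides are at distance 1 if $i=j$ or they satisfy their constraint, and at distance 3 otherwise. This is a metric, and the optimum is $N^2$ in the satisfiable case.

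A labeling of cost below $3N^2$ gives one assignment on each side. Suppose the two together satisfy a fraction $\rho$ of the ordered pairs $i \neq j$. Taking the value of each variable from a random side satisfies an expected fraction of at least $\rho/2$ of the constraints. So in the unsatisfiable case $\rho<2\delta$, and the optimum is at least $3N^2-2(N+2\delta N^2) \ge (3-6\delta)N^2$.

For circle graphs take an instance from \cite{CN07}, and consider one component at a time. We view it as a connected multigraph $G$ with $h \ge 1$ edges of unit weight. Give each vertex its own arc of a circle, with the arcs disjoint. Represent each edge by a chord between the arcs of its endpoints. Represent each vertex $a$ by $h^2$ nested chords that cut off its arc and no other. In the resulting circle graph the copies of $a$ are adjacent exactly to the chords of the edges at $a$. There are also fewer than $h^2$ adjacencies among the edge chords. Give each copy of $a$ the costs $m_a$, and give the edge chords zero costs.

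Label the copies according to $x^*$ and label each edge chord like one of its endpoints. Since $G$ is connected, any two labels used are within distance $D_G(x^*)$, so the total cost is at most $2h^2c(x^*)$. Conversely, a labeling of the circle graph with cost $C$ gives $h^2$ labelings of $G$, one for each copy. By the triangle inequality their costs sum to at most $C$. A ratio of $\alpha$ on circle graphs would therefore give a ratio of $2\alpha$ for $G$.
\end{proof}

The last reduction also works if all edge chords are made adjacent, which gives a split graph. So chordal graphs, another common generalization of trees and complete graphs, admit no constant ratio.

Define the \emph{threshold} of a class of graphs to be the infimum of the constant ratios achievable in polynomial time for metric labeling on that class. The labels, metric and costs are part of the input.

\begin{theorem}
  \label{thm:classes}
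  Let $\mathcal{C}$ be a class of graphs closed under vertex-minors. Under ETH its threshold is
  $$\begin{cases}
    1 & \text{if $\mathcal{C}$ omits some complete graph,} \\
    2 & \text{if $\mathcal{C}$ contains all complete graphs but omits some complete bipartite graph,} \\
    3 & \text{if $\mathcal{C}$ contains all complete bipartite graphs but omits some circle graph,} \\
    \infty & \text{if $\mathcal{C}$ contains all circle graphs.}
  \end{cases}$$
\end{theorem}

\begin{proof}
In the first three cases $\mathcal{C}$ omits a circle graph and has bounded clique-width. If it omits $K_s$ it also omits $K_{1,s}$, because locally complementing at the center of a star gives a clique. By Ramsey's theorem its degrees are bounded. So its treewidth is bounded and the problem can be solved exactly. The upper bounds in the next two cases are Lemma~\ref{lem:two} and Theorem~\ref{thm:main}. The lower bounds are Lemma~\ref{lem:hard}.
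\end{proof}

\section{Metric Labeling in Quasi-Polynomial Time}

The thresholds 2 and 3 are specific to polynomial time. To show this we guess a small sample from one side of a cut and then optimize the two sides in turn. This follows the algorithm for free games in \cite{AIM14}. A related algorithm for bounded rank-width, with two labels, appears in \cite{DL26}. The sample is obtained by standard importance sampling \cite{LS10}.

Let $h=\Theta(\epsilon^{-2}\log 2k)$ be sufficiently large. Let $\mathcal{F}$ be the set of functions on $L$ of the form $\sigma \mapsto \sum_{i=1}^h \omega_i\, d(\sigma,\sigma_i)$, where $\sigma_i \in L$ and each $\omega_i \in [0,3n/h]$ is a multiple of $\epsilon/(8h)$.

\begin{lemma}
  \label{lem:sample}
  Let $\emptyset \neq A \subseteq V$, $y \in L^V$ and $f(\sigma)=\sum_{a \in A} d(\sigma,y_a)$. Some $\tilde{f} \in \mathcal{F}$ satisfies $f \le \tilde{f} \le (1+\epsilon)f$.
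\end{lemma}

\begin{proof}
Let $o \in L$ minimize $f$. Draw $a \in A$ with probability $p_a = \frac{1}{2|A|}+\frac{d(o,y_a)}{2f(o)}$, or uniformly if $f(o)=0$. Since $|A|\,d(\sigma,o) \le f(\sigma)+f(o) \le 2f(\sigma)$,
$$d(\sigma,y_a) \le d(\sigma,o)+d(o,y_a) \le 4p_af(\sigma).$$
So $d(\sigma,y_a)/p_a$ lies in $[0,4f(\sigma)]$ and has mean $f(\sigma)$. By Hoeffding's inequality and a union bound, some average of $h$ draws is within a factor $1\pm\epsilon/8$ of $f(\sigma)$ for all $\sigma$. Its coefficients lie in $[1/h,2n/h]$. Divide them by $1-\epsilon/8$ and round up to multiples of $\epsilon/(8h)$.
\end{proof}

The algorithm is recursive, and labels a single vertex optimally. In a larger graph, follow the larger side of each union in a $q$-expression until reaching a set $A$ with between one third and two thirds of the vertices. Let $B$ be the remaining vertices. As in Lemma~\ref{lem:model}, $A$ splits into at most $q$ classes $A_j$, and the vertices of one class have the same neighbors in $B$. Induced subgraphs inherit $q$-expressions, and need not be connected here.

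For each choice of functions $\tilde{f}_j \in \mathcal{F}$ do the following. First label $G[B]$ recursively, after adding $\tilde{f}_j$ to the costs of each vertex adjacent to $A_j$. Then label $G[A]$ recursively, after adding to the costs of each vertex its distances to the labels just chosen for its neighbors in $B$. Return the cheapest labeling $\hat{x}$ found.

\begin{theorem}
  The recursive algorithm satisfies $c(\hat{x}) \le m(y)+(1+\epsilon)D_G(y)$ for every labeling $y$. In particular $c(\hat{x}) \le (1+\epsilon)c(x^*)$.
\end{theorem}

\begin{proof}
We use induction on the number of vertices. Let $c_A$ and $c_B$ be the objectives on $G[A]$ and $G[B]$ with costs $m$. Let $c'_A$ and $c'_B$ be the same objectives with the edge terms multiplied by $1+\epsilon$, and let $X$ be the cost of the edges between $A$ and $B$. Choose each $\tilde{f}_j$ by applying Lemma~\ref{lem:sample} to $A_j$ and $y$, and let $x$ be the labeling computed for this choice. The two recursive calls guarantee
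\begin{eqnarray*}
  c_B(x_B) + X(y_A,x_B) & \le & c'_B(y_B) + (1+\epsilon)X(y_A,y_B), \\
  c_A(x_A) + X(x_A,x_B) & \le & c'_A(y_A) + X(y_A,x_B).
\end{eqnarray*}
Adding these and cancelling $X(y_A,x_B)$ bounds $c(x)$ as claimed, and $c(\hat{x}) \le c(x)$.
\end{proof}

The recursion has depth $O(\log n)$ and each call makes at most $2|\mathcal{F}|^q$ further calls.

\begin{remark}
  Given a $q$-expression, the recursive algorithm takes $(nk/\epsilon)^{O(q\epsilon^{-2}\log(2k)\log n)}$ time.
\end{remark}

\end{document}
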